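# A Law of the Iterated Logarithm for Undetected Attacks on Bayesian Defense Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many malicious actions a randomizing attacker can take against a Bayesian defense mechanism without ever being detected. For pure strategies, Sasahara and Sandberg proved that the number is finite. We consider their finite, fully observed Markov decision process, with pure strategies for the defender and the benign controller. We assume that, at every step, no mixture of malicious actions reproduces the nominal transition law and some malicious action causes only nominally possible transitions. We show that, almost surely, either the defender's belief tends to one or the number $N_k$ of malicious actions before time $k$ satisfies

$$\limsup_{k\to\infty}\frac{N_k}{\sqrt{V_k\log\log V_k}}\le 1+\sqrt2 ,$$

where $V_k$ is an explicit clock of order $k$. Equality is attained by an attacker who keeps the belief arbitrarily close to the prior at all times. No ergodicity is needed. The constant drops to zero if the attacker forgets her own random choices. When the clock is uniform, it drops to $\sqrt2$ if she times her actions without watching the state. As an application, a single alarm built from the nominal model alone enforces the constant $1+\sqrt2$ against every vulnerability satisfying the assumption.

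**Index Terms.** Bayesian methods, game theory, intrusion detection, law of the iterated logarithm, stochastic systems.

## I. Introduction

An intruder in a control system may stay there indefinitely, and she can spread her actions thinly enough to hide them in the process noise. A long-run security guarantee should therefore limit what she can do along the one trajectory that the plant actually follows.

Sasahara and Sandberg [1] obtained such a guarantee for *Bayesian defense mechanisms*, which watch the state and update a belief on the presence of an attacker. An attacker who prevents this belief from converging to one can take only finitely many malicious actions. Their analysis concerns pure strategies. This lets them remove the attacker's past actions from her information, since those actions are functions of the past states. If she can toss coins, however, her past actions become a secret from the defender. This leads to our question: *Along a single infinite run, how many malicious actions can such a secret hide?*

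The square root law of covert communication suggests the answer $o(\sqrt k)$ in $k$ steps. That is correct in probability, but we find that it fails along sample paths. For finite systems satisfying the nondegeneracy condition in Assumption 1, with a pure defender and a pure benign controller, *the exact envelope is* $(1+\sqrt2)\sqrt{V_k\log\log V_k}$. The clock $V_k$ adds up the reciprocal $\chi^2$-divergences between the malicious and nominal transitions.

The constant has two sources. The term $\sqrt2$ is the classical iterated-logarithm fluctuation, which the defender must tolerate because a healthy plant also produces it. The term $1$ comes from luck: the attacker starts a burst and continues only while the noise happens to offset her actions. She cannot try this often. We show that she can be active on only about $\sqrt j$ of the first $j$ geometric time scales, and this restriction determines how much luck she can collect.

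As an application, we consider a defender who is unaware of the vulnerability, the situation for which [1] proposes bluffing. We show that such a defender can enforce the same envelope. Conversely, no alarm chosen before the attacker's strategy can enforce a smaller constant, even against pure strategies.

### Related Work

The square root law originates in [2], and the role of the $\chi^2$-divergence in its constant was identified in [3], [4]. For Markov decision processes (MDPs), perfectly covert stationary attacks are characterized in [5]. The closest recent work is [6]. It proves that a Kullback–Leibler (KL) budget limits the *expected* gain over $k$ steps to order $\sqrt k$. It also shows that a total variation constraint permits a linear expected gain, through an attack that is exposed with small positive probability. We study a different quantity, the almost-sure growth of the number of actions when exposure has probability zero. Our extremal attack can be made to meet any positive KL budget at all horizons simultaneously, yet it exceeds every multiple of $\sqrt k$ infinitely often.

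Hiding a transmission in one of many slots is known to gain the square root of a logarithm [7]. We borrow this idea, with time scales as slots, and it accounts for the constant $\sqrt2$ in Theorem 3. The threshold of $\sqrt j$ active components among $j$ is familiar from sparse mixture detection [8], [9], where the signal does not react to the noise. To our knowledge, the constant $1+\sqrt2$, the stopping rule that attains it, and the matching converse are new.

Square summability under absolute continuity goes back to [10], [11], and Theorem 3(i) is a consequence of that classical argument. Related merging arguments appear in the theory of reputations [12]. A drift whose sign is random can be hidden exactly [13]; Assumption 1 excludes such cancellation. Sequential alarms based on the iterated logarithm are classical [14].

### Organization and Preliminaries

Section II gives the model. Section III establishes the envelope and identifies the information needed to reach it. Section IV treats unaware defenders and the choice of reactions. Section V evaluates the constant in an example, and Section VI concludes. Appendix A shows that the envelope is reached in an equilibrium, and Appendix B contains the remaining proofs.

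We write $x_{0:k}=(x_0,\dots,x_k)$, $p[f]=\sum_xp(x)f(x)$, and $\Delta M_i=M_{i+1}-M_i$. Logarithms are natural, and $\psi(t):=\sqrt{t\log\log t}$ for $t\ge3$. The predictable quadratic variation of a martingale $M$ is $\langle M\rangle$.

Let $M_0=0$ and $|\Delta M_i|\le C$. Freedman's inequality [15] states that, for $y,t>0$,

$$\mathbb P\big(\exists k:\ M_k\ge y,\ \langle M\rangle_k\le t\big)\le\exp\Big(-\frac{y^2}{2t+2Cy}\Big).\tag{1}$$

The $L^2$ convergence theorem and Kronecker's lemma give, almost surely and for every $\eta>0$,

$$M_k=o(k^{1/2+\eta}),\qquad\sum_{i<k}\frac{\Delta M_i}{\sqrt{i+1}}=o\big((\log k)^{1/2+\eta}\big).\tag{2}$$

We also use two facts from [16, Ch. 4]. A square-integrable martingale converges almost surely on $\{\langle M\rangle_\infty<\infty\}$. By the conditional Borel–Cantelli lemma, adapted events occur infinitely often almost surely on the set where their conditional probabilities have a divergent sum.

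## II. Modeling with a Randomizing Attacker

### A. Motivating Example

Consider the water tank of [1], whose controller may have been replaced by malware. A wrong pump command slightly raises the probability of an abnormal water level. The defender sees the level but not the command.

If the malware is deterministic and its code is known, the defender knows which steps to examine. Suppose instead that it has a random number generator. It can then decide in secret whether to be active during the coming period. It can also read the level, compute the evidence against itself, and withdraw when that evidence grows. We want to know what these abilities are worth.

### B. Model

As in [1], the plant is a finite MDP $(\mathcal X,\mathcal A,\mathcal R,P,P_0)$ with transition probability $P(x'|x,a,r)$. A *sender* chooses the action $a$, and the defender, or *receiver*, chooses the reaction $r$. The sender is malicious with probability $\pi_0\in(0,1)$ and benign otherwise. The receiver observes only the states.

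We fix arbitrary pure strategies for the benign sender and the receiver. Thus the benign action $B_k$ and the reaction $R_k$ are given functions of $X_{0:k}$. We call $Z_k:=(X_k,B_k,R_k)$ the *context*, and let $\mathcal Z$ be a set of triples containing all its values. For $z=(x,b,r)\in\mathcal Z$, put

$$P_z:=P(\cdot|x,b,r),\qquad P_{z,a}:=P(\cdot|x,a,r),\qquad\mathcal A_z:=\mathcal A\setminus\{b\}.$$

The malicious sender has a private seed $\xi=(\xi_0,\xi_1,\dots)$ of independent uniform variables. A *malicious strategy* is a sequence of measurable maps $A_k=s_k(\xi_{0:k},X_{0:k})$. This covers every randomized rule based on past states and actions. The strategy is *pure* if it ignores the seed. Define

$$I_k:=\mathbf 1\{A_k\ne B_k\},\qquad N_k:=\sum_{i<k}I_i .$$

We measure how visible an attack is in context $z$ by

$$\chi^2(z):=\min_q\sum_{x'\in\mathcal X}\frac{\big(\sum_aq(a)P_{z,a}(x')-P_z(x')\big)^2}{P_z(x')}.\tag{3}$$

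Here $q$ ranges over the distributions on $\mathcal A_z$, with the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

**Assumption 1.** For every $z\in\mathcal Z$, we have $0<\chi^2(z)<\infty$.

Positivity says that no mixture of malicious actions reproduces $P_z$. Without it, the attacker could act at every visit to $z$ and leave no trace. For two actions, it is the distinguishability condition of [1, Assumption 1]. Finiteness says that some $P_{z,a}$ with $a\in\mathcal A_z$ is supported within the support of $P_z$. It holds automatically when all transition probabilities are positive.

Set $v(z):=1/\chi^2(z)$. The *clock* and the *attack rate* are

$$V_k:=\sum_{i<k}v(Z_i),\qquad\kappa:=\limsup_{k\to\infty}\frac{N_k}{\psi(V_k)}.\tag{4}$$

The ratio $V_k/k$ lies between two positive constants, but it need not converge.

Let $\mathbb P_{\rm b}$ and $\mathbb P_{\rm m}$ be the laws under the two types, and let $\mathbb P$ be their mixture under the prior. The belief $\pi_k$ is the conditional probability of the malicious type given $X_{0:k}$, computed with knowledge of the malicious strategy. It converges almost surely to the conditional probability $\pi_\infty$ given the whole state path.

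**Definition 1 (Undetected Strategies).** A malicious strategy is *undetected* if $\pi_\infty<1$ holds $\mathbb P_{\rm m}$-almost surely.

In [1], utilities are called *detection-averse* when every equilibrium has this property. Our upper bounds therefore cover all equilibria with such utilities in which only the attacker randomizes.

If a Borel set $\Gamma$ of state paths has $\mathbb P_{\rm b}(\Gamma)=1$, then $\mathbb E[(1-\pi_\infty)\mathbf 1_{\Gamma^c}]=(1-\pi_0)\mathbb P_{\rm b}(\Gamma^c)=0$. Hence

$$\mathbb P_{\rm b}(\Gamma)=1\quad\Longrightarrow\quad\mathbb P_{\rm m}(\{\pi_\infty<1\}\cap\Gamma^c)=0.\tag{5}$$

Also $\mathbb P_{\rm b}(\pi_\infty=1)=0$. Thus a strategy is undetected exactly when its law on state paths is absolutely continuous with respect to the nominal law.

## III. Analysis: The Envelope of Undetected Attacks

### A. Upper Bound

A *score* is a family of functions $\varphi_z:\mathcal X\to\mathbb R$, $z\in\mathcal Z$, with $P_z[\varphi_z]=0$ and $v^\varphi(z):=P_z[\varphi_z^2]>0$. It is *separating* if $P_{z,a}[\varphi_z]\ge1$ for all $z$ and all $a\in\mathcal A_z$. The first lemma pairs the defender's best score with the attacker's best mixture.

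**Lemma 1.** Under Assumption 1, there are a separating score $\varphi^*$ with $v^{\varphi^*}=v$ and weights $w_z:\mathcal A_z\to[0,\infty)$ such that, for all $z$ and $x'$,

$$\sum_aw_z(a)=v(z),\qquad\sum_aw_z(a)\big(P_{z,a}(x')-P_z(x')\big)=P_z(x')\varphi^*_z(x').\tag{6}$$

For a score $\varphi$, put $S^\varphi_k:=\sum_{i<k}\varphi_{Z_i}(X_{i+1})$ and $V^\varphi_k:=\sum_{i<k}v^\varphi(Z_i)$. Let $\Gamma_\varphi$ be the set of state paths that pass the following two tests:

$$\limsup_{k\to\infty}\ \max_{i\le k}\frac{S^\varphi_k-S^\varphi_i}{\psi(V^\varphi_k)}\le\sqrt2,\tag{7}$$

$$\sum_{i<k}\frac{\Delta S^\varphi_i}{\sqrt{i+1}}=O\big((\log k)^{1/2+\eta}\big)\quad\text{for every }\eta>0.\tag{8}$$

The first test limits the evidence on any one time scale. The second pools the evidence across scales.

**Lemma 2.** Every score $\varphi$ satisfies $\mathbb P_{\rm b}(\Gamma_\varphi)=1$.

Lemma 2 is standard in nature. The next lemma is the main step of the upper bound, since it passes from the observed score to the unobserved actions.

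**Lemma 3.** Let $\varphi$ be a separating score. For every malicious strategy,

$$\limsup_{k\to\infty}N_k/\psi(V^\varphi_k)\le1+\sqrt2\qquad\mathbb P_{\rm m}\text{-a.s. on }\Gamma_\varphi .$$

These lemmas give the first half of the main result.

**Theorem 1.** Let Assumption 1 hold. For every malicious strategy,

$$\kappa\le1+\sqrt2\qquad\mathbb P_{\rm m}\text{-a.s. on }\{\pi_\infty<1\}.$$

### B. An Attack That Reaches the Bound

Write $S:=S^{\varphi^*}$. The sender *attacks with intensity* $t$ if, in context $z$, she takes each $a\in\mathcal A_z$ with probability $tw_z(a)$ and otherwise takes the benign action. By (6), her action is then malicious with probability $tv(z)$, and the next state has the law $(1+t\varphi^*_z)P_z$.

For a large integer $j$, define

$$T:=j!,\quad\ell:=\log j,\quad h:=\ell^{2/3},\quad\lambda:=\sqrt{\frac{\ell-4h}{T}},\quad\varepsilon:=(1+\sqrt2)\lambda,\quad\beta:=\sqrt2\,\lambda .\tag{9}$$

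A *block of index* $j$ that starts at time $k_0$ ends at the first time $k_1$ with $V_{k_1}-V_{k_0}\ge T$. Within the block, the likelihood ratio of intensity $t$ against nominal behavior is

$$L^t_k:=\prod_{i=k_0}^{k-1}(1+t\,\Delta S_i).$$

Let $\tau$ be the first time $k\ge k_0$ at which

$$k=k_1,\quad\text{or}\quad(L^\varepsilon_k)^2>e^hL^\beta_k,\quad\text{or}\quad L^\varepsilon_k>\sqrt j .\tag{10}$$

A *burst* attacks with intensity $\varepsilon$ at times $k_0\le k<\tau$ and is benign for the rest of the block. Roughly, the attacker uses intensity $\varepsilon$ for as long as the states suggest an intensity of at most $\beta$.

**Lemma 4.** Let Assumption 1 hold. For all sufficiently large $j$, the following hold conditionally on any history at the start of the block.

1. $L^\varepsilon_{k\wedge\tau}\le2\sqrt j$ for all $k\ge k_0$.
2. $\mathbb E_{\rm b}[(L^\varepsilon_\tau)^2]\le2e^h$.
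3. With probability at least $\frac12j^{-1/2}e^h$, a burst contains at least $(1-1/\ell)\varepsilon T$ malicious actions.

Suppose that a burst is launched in block $j$ with probability of order $j^{-1/2}e^{-h}$. The evidence is quadratic in this probability, so by part 2 it is summable over $j$. The chance of success is linear in it, so by part 3 it is not summable. This is the mechanism behind the second half of the main result.

**Theorem 2.** Let Assumption 1 hold and let $\delta\in(0,1/2]$. There is an undetected strategy such that

$$\kappa=1+\sqrt2\qquad\mathbb P_{\rm m}\text{-a.s.}$$

and $(1-\delta)\mathbb P_{\rm b}\le\mathbb P_{\rm m}\le(1+\delta)\mathbb P_{\rm b}$ on state paths. In particular, $|\pi_k-\pi_0|<\delta$ at every time and after every state history of positive probability.

*Remark.* Appendix A gives a game with detection-averse utilities in which this strategy belongs to an equilibrium. Hence [1, Theorem 3] does not extend to randomizing attackers, and Theorem 1 cannot in general be improved by restricting it to equilibria.

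### C. Information Needed by the Attacker

The attack above remembers whether a burst has been launched, and it watches the state to decide when to stop. We next remove each ability in turn.

**Definition 2 (Restricted Strategies).** A malicious strategy is *forgetful* if $A_k$ depends only on $(\xi_k,X_{0:k})$. It has *open-loop timing* if every $I_k$ depends only on $\xi$.

**Theorem 3.** Let Assumption 1 hold.

(i) For every malicious strategy, $\mathbf 1\{\pi_\infty<1\}N_k/\sqrt k\to0$ in $\mathbb P_{\rm m}$-probability. For a forgetful strategy, the convergence is almost sure.

(ii) Suppose that $V_k/k$ converges $\mathbb P_{\rm b}$-almost surely to a constant. Then every strategy with open-loop timing has $\kappa\le\sqrt2$, $\mathbb P_{\rm m}$-almost surely on $\{\pi_\infty<1\}$. If $v$ is constant on $\mathcal Z$, then some undetected strategy with open-loop timing has $\kappa=\sqrt2$ almost surely.

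Table I collects the resulting hierarchy.

**Table I. Almost-sure growth of undetected attacks under Assumption 1**

| Attacker | Largest growth of $N_k$ |
|---|---|
| Pure [1] | finite |
| Forgetful | $o(\sqrt k)$ |
| Open-loop timing, $v$ constant | $\sqrt2\,\sqrt{V_k\log\log V_k}$ |
| Unrestricted | $(1+\sqrt2)\sqrt{V_k\log\log V_k}$ |

## IV. Application: Defense without Knowledge of the Attack

### A. An Alarm for an Unaware Defender

Computing the belief requires both the vulnerability and the attacker's strategy. By the *vulnerability* we mean the finite family of rows $P_{z,a}$, $a\in\mathcal A_z$. An unaware defender knows only the *nominal model*, which consists of $P_0$, the rows $P_z$, and the rule assigning a context to each state history.

**Definition 3 (Alarms).** An *alarm* is a stopping time of the state process, and it *rings* if it is finite. It has *level* $\alpha$ if it rings with $\mathbb P_{\rm b}$-probability at most $\alpha$.

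The level bounds the probability of a false alarm over the entire infinite horizon.

**Theorem 4.** Fix a nominal model and $\alpha\in(0,1)$.

(i) There is an alarm of level $\alpha$, depending only on the nominal model, with the following property. For every vulnerability satisfying Assumption 1 and every malicious strategy, $\mathbb P_{\rm m}$-almost surely either the alarm rings or $\kappa\le1+\sqrt2$. Here $\kappa$ is measured with the clock of that vulnerability.

(ii) Fix a vulnerability satisfying Assumption 1, any alarm of level $\alpha$, and $\delta\in(0,1/2]$. There is a *pure* malicious strategy under which $\kappa=1+\sqrt2$ almost surely and the alarm rings with probability at most $(1+\delta)\alpha$.

The alarm in (ii) may be designed with full knowledge of the vulnerability, so that knowledge does not improve the constant. Part (ii) also shows that the finiteness result of [1] relies on the defender knowing *which* pure strategy is being played.

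### B. Choice of Reactions

The receiver influences the envelope only through the clock. Her best choice is therefore given by an average-cost control problem.

**Corollary 1.** Suppose that $B_k=b(X_k)$ for a fixed map $b$, and that Assumption 1 holds for all contexts $(x,b(x),r)$. Suppose that the MDP with control $r$, transitions $P(\cdot|x,b(x),r)$, and cost $v(x,b(x),r)$ is unichain, with minimal average cost $v^*$. Then there is a stationary receiver strategy under which every undetected strategy satisfies

$$\limsup_{k\to\infty}\frac{N_k}{\sqrt{k\log\log k}}\le(1+\sqrt2)\sqrt{v^*}\qquad\mathbb P_{\rm m}\text{-a.s.}$$

Against every pure receiver strategy, some undetected strategy satisfies the reverse inequality almost surely.

## V. Numerical Example

We evaluate the constant for the plant of [1, Sec. V], with the benign sender always playing $a_{\rm b}$. There is a normal state $x_{\rm n}$ and an abnormal state $x_{\rm a}$. The malicious action raises the probability $p$ of moving to $x_{\rm a}$ by $0.1$. Hence (3) gives $v=p(1-p)/0.01$.

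**Table II. Clock increments**

| State and reaction | $p$ | $v$ |
|---|---|---|
| $x_{\rm n}$, any reaction | 0.2 | 16 |
| $x_{\rm a}$, reaction $r_{\rm b}$ or the bluff $r^{\rm b}_{\rm m}$ | 0.5 | 25 |
| $x_{\rm a}$, reaction $r_{\rm m}$ | 0.3 | 21 |

Suppose first that the receiver uses only $r_{\rm b}$ and $r^{\rm b}_{\rm m}$, which is the passive bluffing commitment of [1]. Then $x_{\rm a}$ has frequency $2/7$ and $V_k/k\to130/7$. The envelope is approximately $10.40\sqrt{k\log\log k}$.

If she plays $r_{\rm m}$ at $x_{\rm a}$, that state has frequency $2/9$ and $V_k/k\to154/9$. The envelope is approximately $9.99\sqrt{k\log\log k}$. By Corollary 1, no pure receiver strategy does better. Passive bluffing thus raises the constant by about four percent in this plant.

## VI. Conclusion

We have determined the almost-sure envelope of undetected randomized attacks on a finite MDP under Assumption 1. Its constant is $1+\sqrt2$, and it is reached by combining private memory with observation of the state. Enforcing it requires only the nominal model.

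The results are asymptotic. The blocks used in Theorem 2 are far longer than any practical horizon, and Theorem 4 gives no bound on the detection delay. Finite-time versions are not treated here, nor are defenders who randomize their reactions in secret.

## Appendix A. An Equilibrium That Reaches the Envelope

Let $\mathcal A=\{a_{\rm b},a_{\rm m}\}$, $\mathcal R=\{r_{\rm b},r_{\rm m}\}$, and $\pi_0<1/2$. Let the transition probabilities be positive and independent of the reaction, with different rows for the two actions at every state. The benign sender is committed to $a_{\rm b}$.

We use the utilities of [1, Appendix A]. The receiver earns $1$ when her reaction matches the sender's type and $0$ otherwise. The malicious sender earns $1$ for $(a_{\rm m},r_{\rm b})$, $0$ for $(a_{\rm b},r_{\rm b})$, and $-1$ under $r_{\rm m}$.

A malicious strategy and a pure receiver strategy form a *perfect Bayesian equilibrium* (PBE) if the following holds for each of the two players after each of her histories. The lower limit of her expected average utility is at least its upper limit under any deviation. Since the transitions have full support, Bayes' rule determines all beliefs.

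**Theorem 5.** In this game, the malicious strategy of every PBE is undetected. Moreover, some PBE has $\kappa=1+\sqrt2$, $\mathbb P_{\rm m}$-almost surely.

*Proof.* Take a PBE and put $q:=\mathbb P_{\rm m}(\pi_\infty=1)$. Let $f^{\rm b}_n$ and $f^{\rm m}_n$ be the expected frequencies of $r_{\rm m}$ in the first $n$ steps under the two types. The receiver's average utility is $\pi_0f^{\rm m}_n+(1-\pi_0)(1-f^{\rm b}_n)$.

Reactions do not affect the states, so the receiver may deviate to guessing the more likely type at each step. The utility of this deviation converges to

$$\mathbb E\max(\pi_\infty,1-\pi_\infty)\ge1-\pi_0+\pi_0q .$$

Since $\pi_0<1/2$, her optimality implies $\liminf_n(f^{\rm m}_n-f^{\rm b}_n)\ge q$.

At step $k$ she loses at least $\mathbb E[(2\pi_k-1)^+\mathbf 1\{R_k=r_{\rm b}\}]$ relative to this deviation, and the average loss tends to zero. Hence the averages of $\mathbb P_{\rm m}(\pi_\infty=1,R_k=r_{\rm b})$ tend to zero. On $\{\pi_\infty<1\}$, Theorem 1 gives $N_k=o(k)$. The malicious sender's average utility is therefore $-f^{\rm m}_n+o(1)$. Always playing $a_{\rm b}$ gives her $-f^{\rm b}_n$. Her optimality yields $\limsup_n(f^{\rm m}_n-f^{\rm b}_n)\le0$, so $q=0$.

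For the second claim, take the strategy of Theorem 2 with $\delta<1/2-\pi_0$, choosing $\varphi^*$ and $w$ independent of the reaction. Let the receiver play $r_{\rm m}$ exactly when $S_k>k^{3/4}$.

After any history, the continuation law of the states is absolutely continuous with respect to the nominal one. Indeed, the current block is finite with full support, and the later blocks contribute a likelihood ratio of at most $(1+\delta)/(1-\delta)$. By (2), $r_{\rm m}$ is played only finitely often. This is optimal for the receiver, because $\pi_k<1/2$ at all times.

Under any continuation by the sender, inequality (11) below gives $N_k\le S_k+M_k$, and (2) gives $M_k=o(k)$. If $R_k=r_{\rm b}$, then $N_k\le k^{3/4}+M_k$. Applying this at the last such $k<n$ shows that $(a_{\rm m},r_{\rm b})$ occurs $o(n)$ times before $n$. Thus no deviation earns more than $0$ in the limit. The proposed strategy earns $0$, since it meets $r_{\rm m}$ only finitely often. ∎

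## Appendix B. Proofs

For the score in use, let $K:=\max_{z,x}|\varphi_z(x)|$, and let $\underline v$ be the minimum of $v^\varphi$.

### Proof of Lemma 1

Fix $z$, let $q$ attain the minimum in (3), and put $P_q:=\sum_aq(a)P_{z,a}$. Call $a\in\mathcal A_z$ admissible if the support of $P_{z,a}$ lies in that of $P_z$. Since $\chi^2(z)<\infty$, the distribution $q$ charges only admissible actions.

Set $w_z:=v(z)q$, and on the support of $P_z$ set $\varphi^*_z:=v(z)(P_q/P_z-1)$. Then (6) holds, and

$$P_z[\varphi^*_z]=0,\qquad P_z[(\varphi^*_z)^2]=v(z),\qquad P_q[\varphi^*_z]=1 .$$

For admissible $a$, first-order optimality of $q$ in the direction of $a$ gives $P_{z,a}[\varphi^*_z]\ge P_q[\varphi^*_z]=1$. Outside the support of $P_z$, let $\varphi^*_z$ be a constant so large that $P_{z,a}[\varphi^*_z]\ge1$ for the remaining actions as well. This changes none of the identities. ∎

### Proof of Lemma 2

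We omit the superscript $\varphi$. Under $\mathbb P_{\rm b}$, the process $S$ is a martingale with bounded increments and $\langle S\rangle=V$. Thus (8) follows from (2).

For (7), fix $c>1$ and an integer $m\ge1$. Put $t_j:=c^j$, and for $0\le l\le m$ let $\sigma=\sigma_{j,l}$ be the first $k$ with $V_k\ge lt_j/m$. Apply (1) from time $\sigma$. For large $j$, each of the events

$$\{\exists k\ge\sigma:\ V_k\le t_j,\ S_k-S_\sigma\ge c\sqrt{2t_j\log j}\},$$

$$\{\exists i\ge\sigma:\ V_i-V_\sigma\le t_j/m,\ S_\sigma-S_i\ge c\sqrt{2(t_j/m)\log j}\}$$

has probability at most $j^{-c}$. Almost surely, only finitely many of them occur.

Let $i\le k$ and $t_{j-1}<V_k\le t_j$, and take $l:=\lfloor mV_i/t_j\rfloor$. Then $\sigma_{j,l}\le i$ and $V_i-V_{\sigma_{j,l}}\le t_j/m$. For large $k$, therefore,

$$S_k-S_i\le c(1+m^{-1/2})\sqrt{2t_j\log j}.$$

Since $\sqrt{t_j\log j}\le(\sqrt c+o(1))\psi(V_k)$, letting $c\downarrow1$ and $m\to\infty$ along sequences proves (7). ∎

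### Proof of Lemma 3

We omit the superscript $\varphi$ and work under $\mathbb P_{\rm m}$ with the filtration $\mathcal G_k:=\sigma(\xi,X_{0:k})$. Put $\mu_i:=\mathbb E_{\rm m}[\Delta S_i|\mathcal G_i]$. Since the score is separating, $\mu_i\ge I_i$. The martingale $M_k:=\sum_{i<k}(\mu_i-\Delta S_i)$ satisfies

$$I_i\le\Delta S_i+\Delta M_i,\qquad|\Delta M_i|\le2K,\qquad\langle M\rangle_k\le V_k+K^2N_k .\tag{11}$$

*Step 1: Few scales are active.* By (11), (8), and (2), almost surely on $\Gamma_\varphi$,

$$H_k:=\sum_{i<k}\frac{I_i}{\sqrt{i+1}}=O\big((\log k)^{1/2+\eta}\big)\quad\text{for every }\eta>0 .\tag{12}$$

In particular $N_k\le\sqrt k\,H_k=o(k)$, and so $\langle M\rangle_k\le(1+o(1))V_k$.

Fix $c>1$. For $j\ge1$, put $t_j:=c^j$ and $\tau_j:=\inf\{k:N_k\ge\sqrt{t_j}\}$. Call $j$ *active* if $\tau_j<\infty$ and $V_{\tau_j}\le t_j$. Let $n_j$ be the number of active indices $l\le j$.

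An active index $l$ has $\tau_l\le t_l/\underline v$, and hence

$$1\le t_l^{-1/2}\sum_{i:\,(i+1)\underline v\le t_l}I_i .$$

Summing over $l\le j$ and exchanging the sums gives

$$n_j\le\frac{H_{\lfloor t_j/\underline v\rfloor}}{(1-c^{-1/2})\sqrt{\underline v}} .$$

By (12), almost surely on $\Gamma_\varphi$,

$$\limsup_{j\to\infty}\frac{\log(1+n_j)}{\log j}\le\frac12 .\tag{13}$$

*Step 2: The noise on active scales is limited by their number.* The times $\tau_j$ are nondecreasing in $j$. Thus both $n_j$ and the event that $j$ is active are $\mathcal G_{\tau_j}$-measurable. Define

$$y_j:=c^{3/2}\sqrt{2t_j\log(1+n_j)} .$$

Let $E_j$ be the event that $j$ is active and that, for some $k\ge\tau_j$,

$$M_k-M_{\tau_j}\ge y_j,\qquad\langle M\rangle_k-\langle M\rangle_{\tau_j}\le ct_j .$$

Because $n_j\le j$, there is a deterministic $j_0$ such that $2ct_j+4Ky_j\le2c^2t_j$ for $j\ge j_0$. For these $j$, inequality (1) gives

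$$\mathbb P_{\rm m}(E_j|\mathcal G_{\tau_j})\le\mathbf 1\{j\text{ is active}\}(1+n_j)^{-c}.$$

Along the active indices, $n_j$ takes each positive integer value at most once. Hence $\sum_{j\ge j_0}\mathbb P_{\rm m}(E_j)\le\sum_{n\ge1}(1+n)^{-c}<\infty$. Almost surely, only finitely many $E_j$ occur.

*Step 3: Combination.* Work on $\Gamma_\varphi$, outside the null sets above. Let $k$ be large, and choose $j$ with $t_{j-1}<V_k\le t_j$. If $N_k\ge\sqrt{t_j}$, then $\tau_j\le k$ and $j$ is active. Moreover, $\langle M\rangle_k\le ct_j$ and $E_j$ fails. Summing the first inequality of (11) from $\tau_j$ to $k-1$ gives

$$N_k\le\sqrt{t_j}+1+\max_{i\le k}(S_k-S_i)+y_j .$$

This bound is trivially true if $N_k<\sqrt{t_j}$.

Divide by $\psi(V_k)$. The first two terms tend to zero. The third has upper limit at most $\sqrt2$ by (7), and the last has upper limit at most $c^2$ by (13). Letting $c\downarrow1$ along a sequence completes the proof. ∎

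### Proof of Theorem 1

By Lemma 2 and (5), the state path lies in $\Gamma_{\varphi^*}$ almost surely on $\{\pi_\infty<1\}$. Apply Lemma 3, noting that $V^{\varphi^*}=V$. ∎

### Proof of Lemma 4

All implied constants depend only on the MDP. A block has at most $T/\underline v+1$ steps. As $j\to\infty$, we have $\lambda\to0$, $\lambda^3T\to0$, and $\ell^2/(\varepsilon T)\to0$.

*Parts 1 and 2.* No condition in (10) holds at time $k_0$, so $\tau>k_0$ and none holds at time $\tau-1$. For large $j$, one step multiplies each of $L^\varepsilon$ and $(L^\varepsilon)^2/L^\beta$ by at most $2$. This proves part 1 and gives $(L^\varepsilon_\tau)^2\le2e^hL^\beta_\tau$. Under $\mathbb P_{\rm b}$, the process $L^\beta$ is a martingale with mean one, and $\tau-k_0$ is bounded. Part 2 follows by optional stopping.

*Part 3.* Let $\mathbb Q$ be the joint law of actions and states when the sender attacks with intensity $\varepsilon$ throughout the block. Each factor $(1+\beta\Delta S_i)/(1+\varepsilon\Delta S_i)$ has conditional mean one under $\mathbb Q$, given the earlier actions and the states up to time $i$. We may therefore define a probability measure by

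$$d\tilde{\mathbb Q}/d\mathbb Q:=L^\beta_{k_1}/L^\varepsilon_{k_1}.$$

Under $\tilde{\mathbb Q}$, given the same past and the context $z$, the next state has the law $(1+\beta\varphi^*_z)P_z$. The action is malicious with conditional probability $\varepsilon v(z)(1+O(\lambda))$, since each factor is $1+O(\lambda)$.

For $t\in\{\varepsilon,\beta\}$, Taylor expansion shows that the conditional $\tilde{\mathbb Q}$-mean of $\log(1+t\Delta S_i)$ is

$$(t\beta-t^2/2)\,v(Z_i)+O(\lambda^3),\tag{14}$$

and that its conditional variance is $O(\lambda^2)$. The constants in (9) give

$$\varepsilon\beta-\varepsilon^2/2=\lambda^2/2,\qquad\beta^2/2=\lambda^2 .$$

Over the block, the errors in (14) sum to $o(1)$, and the martingale parts have variance $O(\ell)$. Put $u_k:=V_k-V_{k_0}$. By the $L^2$ maximal inequality, with $\tilde{\mathbb Q}$-probability $1-O(\ell/h^2)=1-o(1)$,

$$\big|\log L^\varepsilon_k-\tfrac12\lambda^2u_k\big|\le\frac h3,\qquad\big|\log L^\beta_k-\lambda^2u_k\big|\le\frac h3\qquad(k_0\le k\le k_1).\tag{15}$$

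Under $\tilde{\mathbb Q}$, the number of malicious actions has compensator at least $(1-O(\lambda))\varepsilon T$ and martingale variance $O(\varepsilon T)$. By Chebyshev's inequality, it is at least $(1-1/\ell)\varepsilon T$ with probability $1-o(1)$. Let $F$ be the event that both this bound and (15) hold. For large $j$, we have $\tilde{\mathbb Q}(F)\ge1/2$.

Throughout the block, $\lambda^2u_k\le\ell-4h+o(1)$. On $F$ and for large $j$, it follows that

$$2\log L^\varepsilon_k-\log L^\beta_k\le h,\qquad\log L^\varepsilon_k\le\frac\ell2,\qquad\log\frac{L^\varepsilon_{k_1}}{L^\beta_{k_1}}\ge-\frac\ell2+h .$$

The first two inequalities give $\tau=k_1$ on $F$. Hence $F$ has the same probability under a burst as under $\mathbb Q$. The third gives

$$\mathbb Q(F)=\mathbb E_{\tilde{\mathbb Q}}\big[\mathbf 1_FL^\varepsilon_{k_1}/L^\beta_{k_1}\big]\ge\tfrac12j^{-1/2}e^h .\qquad∎$$

### Proof of Theorem 2

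*Step 1: The strategy.* Write $h_j$ for $h$ in (9), and put $\rho_j:=j^{-1/2}e^{-h_j}$. Choose $J$ so that Lemma 4 applies and $2e^{-h_j}\le1/2$ for all $j\ge J$. Divide time into consecutive blocks of indices $J,J+1,\dots$, starting at time zero.

Let $\Lambda_k$ be the likelihood ratio of $X_{0:k}$ under $\mathbb P_{\rm m}$ against $\mathbb P_{\rm b}$. Let $\Lambda^{(j)}$ be its value at the start of block $j$, so that $\Lambda^{(J)}=1$. Suppose inductively that

$$g_j:=\delta-|\Lambda^{(j)}-1|>0 .$$

The sender tosses a fresh private coin. With probability $\rho_jg_j/\Lambda^{(j)}$ she runs a burst in block $j$, and otherwise she is benign throughout the block. This is a valid probability because $g_j\le\delta\le1-\delta<\Lambda^{(j)}$.

Her behavior in the block depends on earlier blocks only through the states. Hence, within the block,

$$\Lambda_k=\Lambda^{(j)}+g_j\rho_j(L^\varepsilon_{k\wedge\tau}-1).\tag{16}$$

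Part 1 of Lemma 4 gives $\rho_j|L^\varepsilon_{k\wedge\tau}-1|\le1/2$. Therefore $|\Lambda_k-1|<\delta$, which continues the induction.

The strategy never causes a nominally impossible transition. The asserted comparison of $\mathbb P_{\rm m}$ and $\mathbb P_{\rm b}$ thus holds on cylinder sets, and hence on all Borel sets of state paths. In particular, the strategy is undetected. Moreover,

$$|\pi_k-\pi_0|=\frac{\pi_0(1-\pi_0)|\Lambda_k-1|}{1+\pi_0(\Lambda_k-1)}<\delta .$$

*Step 2: The margins $g_j$ stay away from zero.* Let $\zeta_j:=\rho_j(L^\varepsilon_\tau-1)$, computed in block $j$. Under $\mathbb P_{\rm b}$, these are martingale differences with $|\zeta_j|\le1/2$. Part 2 of Lemma 4 gives

$$\sum_j\mathbb E_{\rm b}\zeta_j^2\le\sum_j2j^{-1}e^{-(\log j)^{2/3}}<\infty .$$

Put $D^\pm_j:=\delta\pm(\Lambda^{(j)}-1)$, so that $g_j=\min(D^+_j,D^-_j)$. By (16),

$$D^\pm_{j+1}=D^\pm_j(1+\zeta^\pm_j),\qquad\zeta^\pm_j:=\pm(g_j/D^\pm_j)\zeta_j .$$

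The $\zeta^\pm_j$ are martingale differences with $|\zeta^\pm_j|\le|\zeta_j|$. Thus $\sum_j\zeta^\pm_j$ and $\sum_j(\zeta^\pm_j)^2$ converge almost surely, and both products $\prod_j(1+\zeta^\pm_j)$ have positive limits. Consequently $\inf_jg_j>0$ holds $\mathbb P_{\rm b}$-almost surely. By absolute continuity, it also holds $\mathbb P_{\rm m}$-almost surely.

*Step 3: Infinitely many bursts succeed.* Call block $j$ successful if it contains at least $(1-1/\ell)\varepsilon T$ malicious actions. By part 3 of Lemma 4, the $\mathbb P_{\rm m}$-probability of success, given the earlier blocks, is at least

$$\frac{\rho_jg_j}{\Lambda^{(j)}}\cdot\frac12j^{-1/2}e^{h_j}\ge\frac{g_j}{3j}.$$

These probabilities have a divergent sum by Step 2. By the conditional Borel–Cantelli lemma, infinitely many blocks succeed almost surely.

At the end of block $j$, the clock equals $(1+o(1))j!$. Since $\log\log(j!)\sim\log j$, at that time $\psi(V_k)\sim\sqrt{T\ell}$. On the other hand, $\varepsilon T\sim(1+\sqrt2)\sqrt{T\ell}$. Hence $\kappa\ge1+\sqrt2$, and Theorem 1 gives equality. ∎

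### Proof of Theorem 3

We use the score $\varphi^*$.

*Part (i).* Let $Q_k$ be the $\mathbb P_{\rm m}$-law of $X_{k+1}$ given $X_{0:k}$. Put

$$p_k:=\mathbb P_{\rm m}(I_k=1|X_{0:k}),\qquad d_k^2:=\sum_x\Big(\sqrt{Q_k(x)}-\sqrt{P_{Z_k}(x)}\Big)^2 .$$

Separation and the Cauchy–Schwarz inequality give $p_k\le Q_k[\varphi^*_{Z_k}]-P_{Z_k}[\varphi^*_{Z_k}]\le2Kd_k$.

Let $\Lambda_k\in(0,\infty]$ be the likelihood ratio of $X_{0:k}$. Since $\sum_x\sqrt{Q_k(x)P_{Z_k}(x)}=1-d_k^2/2$, the process

$$\Lambda_k^{-1/2}\exp\Big(\tfrac12\sum_{i<k}d_i^2\Big)$$

is a nonnegative $\mathbb P_{\rm m}$-supermartingale. It is therefore almost surely bounded. On $\{\pi_\infty<1\}$, the ratio $\Lambda_k$ has a finite limit, so $\sum_kp_k^2<\infty$ there. Applying Cauchy–Schwarz to the tails of this series gives $\sum_{i<k}p_i=o(\sqrt k)$.

For $C>0$, let $\sigma$ be the first $k$ with $\sum_{i\le k}p_i^2>C$. By bounded convergence,

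$$k^{-1/2}\,\mathbb E_{\rm m}N_{k\wedge\sigma}=\mathbb E_{\rm m}\Big[k^{-1/2}\sum_{i<k\wedge\sigma}p_i\Big]\to0 .$$

Also $\mathbb P_{\rm m}(\pi_\infty<1,\sigma<\infty)\to0$ as $C\to\infty$. This proves convergence in probability.

For a forgetful strategy, $p_k$ is also the conditional mean of $I_k$ given $(\xi_{0:k-1},X_{0:k})$. The martingale $\sum_{i<k}(I_i-p_i)/\sqrt{i+1}$ then has predictable variation at most $\sum_ip_i/(i+1)$. This is finite on $\{\pi_\infty<1\}$, so the martingale converges there. Kronecker's lemma gives $N_k=\sum_{i<k}p_i+o(\sqrt k)=o(\sqrt k)$.

*Part (ii), upper bound.* Let $\bar v$ be the limit of $V_k/k$, and put $\Gamma:=\Gamma_{\varphi^*}\cap\{V_k/k\to\bar v\}$. Condition on the seed, which makes the sequence $N_k$ deterministic. Suppose that $N_k/\psi(\bar vk)\ge\sqrt2+\eta$ along a sequence of times, for some $\eta>0$.

The martingale in (11) satisfies $\mathbb E_{\rm m}[M_k^2|\xi]\le4K^2k$. Hence $M_k/\psi(\bar vk)\to0$ almost surely along a subsequence of those times. Since $S_k\ge N_k-M_k$, the path almost surely lies outside $\Gamma$. Integrating over the seed shows that $\kappa\le\sqrt2$ almost surely on $\Gamma$. Now apply (5).

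*Part (ii), attainment.* If $v$ is constant, the blocks are deterministic. Independently for each large $j$, let the sender attack with intensity $\beta$ throughout block $j$ with probability $1/j$. Otherwise she is benign in that block. The probability $\beta v$ of a malicious action does not depend on the context, so the timing can be drawn from the seed alone.

For large $j$, block $j$ contains at least $(1-1/\ell)\beta T$ malicious actions with probability at least $1/(2j)$. These events are independent, so $\kappa\ge\sqrt2$ almost surely.

It remains to show that the strategy is undetected. Let $L_j$ be the final value of $L^\beta$ in block $j$. The likelihood ratio of that block is $W_j:=1+(L_j-1)/j$. When the sender attacks, (14) shows that $\log L_j$ equals $\ell-4h_j+o(1)$ plus a martingale term. This martingale has increments $O(\lambda)$ and predictable variation $O(\ell)$. By (1), under attack the event $L_j>je^{-h_j}$ has probability at most $e^{-c_0\ell^{1/3}}$, for a constant $c_0>0$.

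Use $(\sqrt{1+y}-1)^2\le\min(y^2,|y|)$ for $y\ge-1$. Conditionally on the earlier blocks,

$$\mathbb E_{\rm b}\big(\sqrt{W_j}-1\big)^2\le\frac1{j^2}+\frac1j\,\mathbb E_{\rm b}\big[L_j\min(L_j/j,1)\big]\le\frac1{j^2}+\frac{e^{-h_j}+e^{-c_0(\log j)^{1/3}}}{j}=:e_j .$$

The numbers $e_j$ are summable, and the conditional mean of $\sqrt{W_j}$ is at least $1-e_j/2$.

We finish with Kakutani's argument [10]. The products $U_n:=\prod_{j\le n}W_j$ have mean one. For $n<n'$, they satisfy $\mathbb E_{\rm b}\sqrt{U_nU_{n'}}\ge\prod_{j>n}(1-e_j/2)$, which tends to one as $n\to\infty$. Thus $\sqrt{U_n}$ converges in $L^2(\mathbb P_{\rm b})$, and $U_n$ converges in $L^1(\mathbb P_{\rm b})$. The malicious law on state paths is therefore absolutely continuous. The strategy is undetected, and the upper bound gives $\kappa=\sqrt2$. ∎

### Proof of Theorem 4

*Part (i).* The set of scores depends only on the nominal model and lies in a finite-dimensional space. Choose a countable dense subset $\Phi$ of it, and put $\Gamma:=\bigcap_{\varphi\in\Phi}\Gamma_\varphi$. Lemma 2 gives $\mathbb P_{\rm b}(\Gamma)=1$.

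By outer regularity, there is a set $O\supset\Gamma^c$ of state paths, open in the product topology, with $\mathbb P_{\rm b}(O)\le\alpha$. Let the alarm ring at the first $k$ such that every continuation of $X_{0:k}$ lies in $O$. It rings exactly on $O$. Hence it has level $\alpha$, and every path on which it stays silent belongs to $\Gamma$.

Now fix a vulnerability, its score $\varphi^*$, and $c>1$. Every $\varphi\in\Phi$ close enough to $c\varphi^*$ is separating and satisfies $v^\varphi\le c^3v$. Lemma 3 gives $\kappa\le c^{3/2}(1+\sqrt2)$ almost surely on $\Gamma$. Let $c\downarrow1$ along a sequence.

*Part (ii).* Under the strategy of Theorem 2, the alarm rings with probability at most $(1+\delta)\alpha$. The same bound therefore holds conditionally on the seed, for a set of seeds of positive measure. For almost every seed, $\kappa=1+\sqrt2$ holds with conditional probability one. Fixing a seed with both properties gives the required pure strategy. ∎

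### Proof of Corollary 1

The optimality equation for unichain MDPs [17, Sec. 8.4] provides a function $f:\mathcal X\to\mathbb R$ such that

$$v^*+f(x)=\min_r\big\{v(z)+P_z[f]\big\},\qquad z=(x,b(x),r).$$

For any pure receiver strategy, summing along the trajectory gives

$$V_k\ge kv^*+f(X_0)-f(X_k)+\sum_{i<k}\big(f(X_{i+1})-P_{Z_i}[f]\big).$$

Equality holds for a stationary strategy that selects a minimizer. By (2), the last sum is $o(k)$ almost surely under $\mathbb P_{\rm b}$, and hence under every undetected strategy. Thus $\liminf_kV_k/k\ge v^*$ in general, and $V_k/k\to v^*$ for the minimizing strategy. The two claims follow from Theorems 1 and 2, respectively. ∎
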